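# An Approximate Minimax Theorem for EFX Orientations

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the graph model of fair division, the agents are the vertices of a simple graph, the goods are its edges, and an orientation gives each good to one of its endpoints. An orientation that is envy-free up to any good (EFX) need not exist. Earlier work found nearly bipartite graphs on which one always exists, and showed that deciding existence is NP-hard just beyond them. We determine, for every simple graph and up to a polylogarithmic factor, how badly EFX can fail.

Suppose that under the worst monotone valuations on a graph, the best orientation has $b\ge1$ strongly envied agents. We prove that one set of $O(b\,\mathrm{polylog}(b+1))$ agents, chosen without seeing the valuations, can be deleted so that the remaining graph has an EFX orientation for all monotone valuations. At least $b$ deletions are needed, and some graphs need $\Omega(b\sqrt{\log b})$. The same holds for symmetric binary additive valuations. For these we also show that a connected graph always has an EFX orientation if and only if deleting at most one edge makes it bipartite. Finally, we give a polynomial-time algorithm whose worst-case number of strongly envied agents is optimal within a factor $\mathrm{polylog}(n)$ on each simple $n$-vertex graph.

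## 1 Introduction

When indivisible goods are divided, envy cannot always be avoided. Envy-freeness up to any good (EFX), due to Caragiannis et al. [4], asks only that no agent *strongly envies* another, that is, prefers the other's bundle even after some good has been removed from it. As is usual in work on orientations, the removed good may have value zero.

**Our setting.** In the model of Christodoulou, Fiat, Koutsoupias and Sgouritsa [6], agents are vertices, goods are edges, and agents value only their incident edges. An *orientation* gives every edge to one of its endpoints. They showed that EFX orientations may fail to exist, and asked which graphs guarantee one.

The known answers involve bipartiteness. Zeng and Mehta [21] proved that bipartite graphs always have EFX orientations. For binary valuations they gave a characterization that quantifies over all subforests. Zeng [20] recently characterized the graphs that have an EFX orientation for all monotone valuations.

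Our starting point is the work of Blažej, Gupta, Ramanujan and Strulo [1], who asked what happens as a graph moves away from being bipartite. They measured this by the *min-uncut number* $\mathrm{uc}(G)$, the least number of edges whose deletion makes $G$ bipartite. For symmetric binary valuations, they proved that an EFX orientation always exists when $\mathrm{uc}(G)=1$, and that deciding existence is NP-hard when $\mathrm{uc}(G)=2$.

These existence results cover few graphs. On any other graph, one can sacrifice enough agents to reach a covered graph and treat the rest fairly. This method ignores the valuations, so one might expect it to be wasteful. We show that it is nearly optimal in the worst case on every graph.

**Our contributions.** Let $\mathsf{mon}$ be the class of monotone valuations and $\mathsf{bin}$ the class of symmetric binary additive valuations. For $\mathcal V\in\{\mathsf{bin},\mathsf{mon}\}$, the *deficiency* of $G$ is
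$$\mathrm{def}_{\mathcal V}(G)=\max_{\text{valuations in }\mathcal V}\ \ \min_{\text{orientations}}\ \#\{\text{strongly envied agents}\}.$$
Call $G$ *$\mathcal V$-orientable* if its deficiency is $0$. Let $\mathrm{dist}_{\mathcal V}(G)$ be the least number of vertices whose deletion leaves a $\mathcal V$-orientable graph.

We first prove the converse of the existence theorem in [1].

**Theorem 1.** *A connected simple graph is $\mathsf{bin}$-orientable if and only if its min-uncut number is at most $1$. The same characterization holds for binary additive valuations that need not be symmetric.*

By this theorem and [20], both distances are purely graph-theoretic parameters. Our main result is that they determine the deficiency up to a polylogarithmic factor.

**Theorem 2.** *There is a constant $c$ such that, for every simple graph $G$ and each $\mathcal V\in\{\mathsf{bin},\mathsf{mon}\}$, the number $b=\mathrm{def}_{\mathcal V}(G)$ satisfies*
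$$b\ \le\ \mathrm{dist}_{\mathcal V}(G)\ \le\ c\,b\log^c(b+1).$$

This is an approximate exchange of quantifiers. If each valuation profile can be handled by sacrificing *some* $b$ agents, then a *single* set of nearly the same size handles all profiles. The bound does not depend on the size of the graph. The characterizations above describe the case $b=0$, and we know of no earlier bound on the distance by any function of $b$.

One may also donate goods instead of sacrificing agents. Kanellopoulos et al. [15] introduced this problem for orientations and observed that it suffices to donate edges until the graph is bipartite. On connected graphs of bounded degree, this is nearly optimal.

**Corollary 3.** *Let $G$ be a connected simple graph with maximum degree $\Delta$ and min-uncut number $k\ge2$. For all monotone valuations, deleting $k$ edges suffices to obtain an EFX orientation. For some symmetric binary additive valuations, $\Omega\big(k/(\Delta\log^c k)\big)$ deletions are necessary.*

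Theorem 2 also has an algorithmic counterpart.

**Theorem 4.** *Given a simple $n$-vertex graph $G$ and $\mathcal V\in\{\mathsf{bin},\mathsf{mon}\}$, one can find in polynomial time a set $Z$ such that $G-Z$ is $\mathcal V$-orientable and*
$$|Z|=O(\mathrm{dist}_{\mathcal V}(G)\log^2 n)\le \mathrm{def}_{\mathcal V}(G)\cdot\mathrm{polylog}(n).$$
*For any valuations in $\mathcal V$, one can then compute in polynomial time, from the values of single goods, an orientation in which only agents of $Z$ are strongly envied.*

The benchmark here is the worst case on the given graph. No multiplicative guarantee against the optimum of the given instance is possible unless P = NP, since it is NP-hard to decide whether that optimum is zero [1, 6].

Finally, the logarithmic loss in Theorem 2 cannot be removed.

**Theorem 5.** *For infinitely many $n$ there is a simple $n$-vertex graph $G$ with $\mathrm{def}_{\mathcal V}(G)=O(n/\log n)$ and $\mathrm{dist}_{\mathcal V}(G)=\Omega(n/\sqrt{\log n})$ for both classes $\mathcal V$.*

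The main new idea is to construct bad valuations from nowhere-zero flows in signed graphs. Such flows never exist at min-uncut number $1$, which matches the exception found in [1]. They are useful to us when their positive edges form stars. Most of the proof of Theorem 2 consists of finding a subgraph that is far from bipartite and sparse enough to force this.

## 2 Preliminaries

Graphs are finite and simple, and logarithms are to base $2$. A graph is *subcubic* if its maximum degree is at most $3$. For a vertex set $U$, we write $N(U)$ for its set of outside neighbors and $\delta(U)$ for the set of edges leaving it.

*Valuations.* Agent $v$ has a monotone function $w_v$ on sets of edges, whose value depends only on the edges incident to $v$. In $\mathsf{bin}$, these functions are additive and every edge is a *$0$-edge* or a *$1$-edge*, with that value for both endpoints. A *favorite* edge of $v$ is an incident edge of maximum value to $v$. Subgraphs inherit valuations by restriction.

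*Envy.* Let $X_v$ be the set of edges that $v$ holds in an orientation. Agent $u$ *envies* $v$ if $w_u(X_v)>w_u(X_u)$. It *strongly envies* $v$ if $w_u(X_v\setminus\{g\})>w_u(X_u)$ for some $g\in X_v$. An orientation is *EFX* if nobody is strongly envied.

*Treewidth and brambles.* A *bramble* is a family of nonempty connected vertex sets, any two of which intersect or are joined by an edge. Its *order* is the least size of a set that meets every member. We use two standard facts about a graph of treewidth $t$. It has a bramble of order $t+1$ [19]. Also, for every vertex set $W$, one can delete at most $t+1$ vertices so that each remaining component contains at most $|W|/2$ vertices of $W$.

**Observation 6.** *Consider a bramble of order $\theta$ and vertex sets $U,X$. The members that avoid $X$ all lie in one component of the graph minus $X$. If $U$ contains a member and $|N(U)\cup X|<\theta$, then $U\setminus X$ contains a member.*

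*Proof.* The first claim follows from the definition. For the second, take a member that avoids $N(U)\cup X$. It intersects or is adjacent to a member inside $U$, so it meets $U$. Being connected, it lies in $U$. ∎

## 3 Basic Properties of Orientations

### 3.1 Subgraphs, deletions and picking

Since the graph is simple, $u$ envies $v$ exactly when $v$ holds the edge $uv$ and $w_u(\{uv\})>w_u(X_u)$. An envied agent is strongly envied exactly when it holds at least two edges.

**Lemma 7.**

1. *If $G_1,\dots,G_r$ are vertex-disjoint subgraphs of $G$, then $\mathrm{def}_{\mathcal V}(G)\ge\sum_i\mathrm{def}_{\mathcal V}(G_i)$.*
2. *For fixed valuations, an EFX orientation of $G-Z$ extends to an orientation of $G$ in which only agents of $Z$ are strongly envied.*
3. *For fixed valuations, if deleting $t$ edges leaves a graph with an EFX orientation, then $G$ has an orientation with at most $t$ strongly envied agents.*

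*Proof.* For (1), use the worst valuations on each $G_i$, and let all other edges have no effect on values. Strong envy in the restriction of an orientation to $G_i$ is then strong envy in $G$.

For (2), give every edge incident to $Z$ to an endpoint in $Z$. Agents of $Z$ envy nobody outside $Z$, and the other bundles are unchanged.

For (3), give each deleted edge to an arbitrary endpoint. No agent's own value decreases, so only these recipients can become strongly envied. ∎

In particular, $\mathrm{def}_{\mathcal V}\le\mathrm{dist}_{\mathcal V}$. Note also that $\mathrm{def}_{\mathsf{bin}}\le\mathrm{def}_{\mathsf{mon}}$, and that a graph is orientable exactly when all its components are.

We use the picking rule of Zeng and Mehta [21]. Let $(A,B)$ partition the vertices. Suppose that $G[A]$ has no edge, or has a single edge that is a favorite of one of its endpoints. In the latter case that endpoint takes the edge first. Every other agent of $A$ takes a most valuable remaining incident edge, if there is one. All remaining edges go to an endpoint in $B$.

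**Observation 8.** *After picking, strong envy can occur only between the endpoints of an edge of $G[B]$. In particular, bipartite graphs are $\mathsf{mon}$-orientable.*

*Proof.* Agents of $A$ hold at most one edge, so they are not strongly envied. They envy nobody in $B$, because every edge given to $B$ was available when they picked. ∎

### 3.2 Star flows

A *zero-sum flow* of a graph $J$ is a map $f:E(J)\to\mathbb Z\setminus\{0\}$ whose values sum to zero at every vertex. It is a *star flow* if every positive edge has an endpoint that is incident to no other positive edge. An endpoint of degree $2$ always has this property.

**Lemma 9.** *If a non-bipartite graph $J$ has a star flow $f$, then $\mathrm{def}_{\mathsf{bin}}(J)\ge1$. If moreover $J$ is subcubic and $|f|\le10$, then $\mathrm{def}_{\mathsf{bin}}(J)\ge \mathrm{uc}(J)/22$.*

*Proof.* Let the positive edges be $1$-edges and the negative edges be $0$-edges. Fix any orientation.

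The $1$-edges form vertex-disjoint stars. If the center of a star holds one of its edges, then the corresponding leaf envies the center. Otherwise the center envies every leaf. So every $1$-edge has an envied endpoint.

Put $s_v=1$ if $v$ is envied and $s_v=-1$ otherwise. Then
$$\sum_{uv\in E(J)}f(uv)(s_u+s_v)=\sum_v s_v\sum_{e\ni v}f(e)=0.$$
Let $m\ge\mathrm{uc}(J)$ be the number of edges $uv$ with $s_u=s_v$. Only these edges contribute to the left side. The negative contributions come exactly from the $0$-edges with two envied endpoints, and we let $t$ be their number. With $r=\max|f|$ we get $m-t\le rt$, so
$$t\ge \mathrm{uc}(J)/(r+1)>0.$$

The holder of one of these $t$ edges is envied. It therefore also holds a $1$-edge, and is strongly envied. In a subcubic graph it holds at most two of the $t$ edges, which gives the second claim. ∎

## 4 Dichotomy: orientability under binary valuations

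An *odd $K_4$* is a subdivision of $K_4$ in which all four triangles become odd cycles.

**Proposition 10 (Seymour [18]).** *A graph $G$ that contains no odd $K_4$ has $\mathrm{uc}(G)$ pairwise edge-disjoint odd cycles.*

Several obstructions in the next proof are known. Case 1 is due to Zeng [20], who used star forests of $1$-edges and also treated Case 3 for two common vertices. Case 2 is due to Zeng and Mehta [21]. Star flows handle all the cases uniformly.

*Proof of Theorem 1.* Bipartite graphs are covered by Observation 8. Suppose that $\mathrm{uc}(G)=1$ and $G-e$ is bipartite, so that both endpoints of $e$ lie on one side. If an endpoint values $e$ at $1$, call that side $A$. Otherwise call it $B$. By Observation 8, picking gives an EFX orientation. This is essentially the argument of [1], and it does not use symmetry.

Now let $G$ be connected with $\mathrm{uc}(G)\ge2$. By Lemmas 7 and 9, it suffices to find a non-bipartite subgraph with a star flow.

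**Case 1: $G$ contains an odd $K_4$.** Call its branch vertices $1,2,3,4$ and its paths $P_{ij}$. Each triangle contains an even number of paths of even length, so these paths form a cut of $K_4$. Up to symmetry there are three possibilities. We specify the flow on the end edges of each path and alternate its sign along the path.

| Even paths | Values on end edges |
|---|---|
| none | $+2$ on $P_{12},P_{34}$; $-1$ on the others |
| $P_{14},P_{24},P_{34}$ | $+2$ on $P_{23}$; $-1$ on $P_{12},P_{13}$; $P_{14}$ has $+2$ at $1$ and $-2$ at $4$; $P_{24},P_{34}$ have $-1$ at $2,3$ and $+1$ at $4$ |
| $P_{13},P_{14},P_{23},P_{24}$ | $+2$ on $P_{12}$; $-2$ on $P_{34}$; the even paths have $-1$ at $1,2$ and $+1$ at $3,4$ |

The values sum to zero at every vertex. A positive edge with no endpoint of degree $2$ is an entire odd path of value $+2$, and its endpoints have no other positive edge. So this is a star flow.

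If Case 1 does not apply, Proposition 10 gives two edge-disjoint odd cycles $C_1,C_2$. Choose them with minimum total length.

**Case 2: they share at most one vertex.** Suppose first that they are disjoint. Join them by a shortest path $P$, and put the values $-2,+2,-2,\dots$ on $P$. Alternate $\pm1$ around each cycle so that its two edges at the end of $P$ cancel the value there. Only $P$ can be an edge with no endpoint of degree $2$, and then it is negative.

If the cycles share one vertex, alternate $\pm1$ around them, starting at that vertex with $+1$ on $C_1$ and $-1$ on $C_2$.

**Case 3: their set $T$ of common vertices has size at least two.** Let $J=C_1\cup C_2$, and let $C$ be any odd cycle of $J$. The graph $J-E(C)$ has even degrees and an odd number of edges, so it contains an odd cycle. By minimality that cycle uses all its edges. Vertices of $T$ have degree $4$ in $J$, so $C$ contains $T$.

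The set $T$ divides each $C_i$ into $|T|$ segments. Let $Q$ be a segment of $C_2$. Its ends divide $C_1$ into two arcs, exactly one of which forms an odd cycle with $Q$. That cycle contains $T$. Hence the other arc $Q'$ is a segment of $C_1$, and $Q\cup Q'$ is an even cycle.

The map $Q\mapsto Q'$ is injective, because two segments of $C_2$ with the same ends have different parities. So the even cycles $Q\cup Q'$ partition $E(J)$. Since $G$ is simple, each of them has at most one edge with both endpoints in $T$. Alternate $\pm1$ around each so that this edge, if present, is negative. The result is a star flow. ∎

## 5 Minimax theorem: effect of distance from orientable graphs

We show that a graph of deficiency $b$ has a small vertex set whose deletion leaves components of deficiency at most $b/2$. Theorem 2 then follows by recursion.

The outline resembles Reed's work on odd cycle transversals [17], which finds a bipartite wall and attaches odd paths to it. Walls would cost a polynomial factor, so we use the following graphs instead.

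### 5.1 Spread graphs

A graph is *spread* if it is subcubic and no two vertices of degree $3$ are adjacent. Every zero-sum flow of a spread graph is a star flow.

**Proposition 11 (Bouchet [3]; DeVos et al. [8]).** *Let $J$ be connected with $\mathrm{uc}(J)\ne1$. Suppose that $J$ has no bridge whose deletion leaves a bipartite component. Then $J$ has a zero-sum flow $f$ with $|f|\le10$.*

This is Theorem 1.1 and Proposition 2.2 of [8], applied to the signed graph in which every edge is negative.

**Lemma 12.** *If $J$ is connected and spread and $\mathrm{uc}(J)\ge2$, then $\mathrm{def}_{\mathsf{bin}}(J)\ge\mathrm{uc}(J)/22$.*

*Proof.* While some bridge cuts off a bipartite component, delete that component. The graph stays connected and spread, and its min-uncut number does not change. Now apply Proposition 11, Lemma 9 and Lemma 7(1). ∎

**Proposition 13 (Chekuri and Chuzhoy [5]).** *Every graph of treewidth $t\ge2$ has a subcubic subgraph of treewidth $\Omega(t/\mathrm{polylog}\,t)$.*

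We strengthen this by the contraction–uncontraction technique of [2].

**Lemma 14.** *Every graph of treewidth $t\ge2$ has a connected spread subgraph of treewidth $\Omega(t/\mathrm{polylog}\,t)$.*

*Proof.* We may assume that $t$ is large. Take a subcubic subgraph by Proposition 13, and greedily partition its edges into five matchings. We process these matchings in turn.

Let $H$ be the current subgraph and $M$ the part of the current matching that lies in $H$. Contracting $M$ decreases treewidth plus one by a factor of at most $2$. Apply Proposition 13 to $H/M$ to obtain a subcubic subgraph $K$. Keep one edge of $H$ representing each edge of $K$. Also keep $uv\in M$ if both $u$ and $v$ are incident to representing edges.

The new graph has $K$ as a minor, apart from isolated vertices. The endpoints of each surviving edge of $M$ have degree sum at most $3+2$, so they do not both have degree $3$. This remains true in all later subgraphs.

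After five rounds the graph is spread and the total loss is polylogarithmic. Take a component of maximum treewidth. ∎

### 5.2 Locating the spread subgraph

Lemma 14 could return a subgraph in a part of $G$ that is irrelevant to EFX. The next lemma prevents this. Its proof is a deletable-edge argument, in the spirit of the lemma of Chekuri, Khanna and Shepherd used in [7].

**Lemma 15.** *Let $\mathcal B$ be a bramble of order $K\ge1$ in $G$. Then $G$ has a subgraph $G'$ of treewidth at least $K/2-1$ with the following property. If $\mathcal C$ is a bramble of $G'$ of order $\theta$, and $X\subseteq V(G)$ satisfies $4|X|+1<\theta$, then the component of $G-X$ that contains a member of $\mathcal C$ also contains a member of $\mathcal B$.*

*Proof.* Let $W$ be a set of $K$ vertices that meets every member of $\mathcal B$. A *splitter* of a spanning subgraph is a set of fewer than $K/2$ vertices whose deletion leaves at most $K/2$ vertices of $W$ in each component.

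The graph $G$ has no splitter. Indeed, if $|Z|<K/2$, the members avoiding $Z$ lie in one component $D$ of $G-Z$. Then $Z\cup(W\cap D)$ meets all members, so $|W\cap D|>K/2$.

Let $G'$ be an edge-minimal spanning subgraph with no splitter. Its treewidth is at least $K/2-1$.

Suppose that the property fails for a component $D$ of $G-X$. Then $(W\setminus D)\cup X$ meets all members of $\mathcal B$, so $|W\cap D|\le|X|$. From now on, neighborhoods are taken in $G'$. The set $D\setminus W$ has at most $2|X|$ neighbors, and it contains a member of $\mathcal C$ by Observation 6.

Among the subsets of $D\setminus W$ that contain a member of $\mathcal C$, choose $U$ to minimize first $|N(U)|$ and then $|U|$. Put $S=N(U)$ and $s=|S|\le2|X|$. By minimality $G'[U]$ is connected. By Observation 6 it has at least two vertices, since $s+1<\theta$. Choose an edge $e$ of $G'[U]$ and a splitter $Z$ of $G'-e$. Put $Z_0=Z\cap(U\cup S)$.

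We define a set $S'\subseteq S\setminus Z$ such that
$$|Z_0|+|S'|\ge s.\tag{1}$$
If $|Z_0|\ge s$, take $S'=\emptyset$. Otherwise, since $2s<\theta$, some member of $\mathcal C$ inside $U$ avoids $Z_0$ and a fixed endpoint of $e$. Let $U'$ be the component of $(G'-e)[U\setminus Z]$ containing this member. Let $S'$ consist of the vertices of $S\setminus Z$ that have a neighbor in $U'$.

If $U'=U$, then $S\subseteq Z_0\cup S'$ and (1) holds. If $U'\ne U$, the choice of $U$ gives $|N(U')|\ge s+1$. Apart from at most one endpoint of $e$, the set $N(U')$ lies in $Z_0\cup S'$. So (1) holds again.

Let $Z'=(Z\setminus Z_0)\cup(S\setminus S')$. By (1) we have $|Z'|\le|Z|$, and clearly $Z\setminus U\subseteq Z'$.

Consider a path of $G'-Z'$ between two vertices of $W$. Its ends lie outside $U$, and each of its visits to $U$ enters and leaves through $S'$. Rerouting these visits through $U'$ gives a walk in $(G'-e)-Z$ with the same ends. Thus the vertices of $W$ in any component of $G'-Z'$ lie in one component of $(G'-e)-Z$. So $Z'$ is a splitter of $G'$, a contradiction. ∎

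### 5.3 Attaching odd paths

The spread subgraph may be bipartite. We need to attach many paths of the wrong parity to it while keeping it spread.

**Proposition 16 (Geelen et al. [12]).** *Let $T$ be a set of vertices in a graph and let $q\ge1$. Either there are $q$ vertex-disjoint paths of odd length with both ends in $T$, or some set of at most $2q-2$ vertices meets all such paths.*

**Lemma 17.** *Let $q\ge1$. Let $H$ be a bipartite spread subgraph of $G$, with a bramble $\mathcal C$ of order greater than $100q$. Suppose that whenever $|X|\le8q$, the component of $G-X$ containing a member of $\mathcal C$ is non-bipartite. Then $G$ contains*

1. *a connected spread subgraph with min-uncut number at least $q$, or*
2. *$q$ vertex-disjoint connected subgraphs, each with min-uncut number at least $2$.*

*Proof.* Throughout, $\delta$ refers to $H$. Call $U\subseteq V(H)$ *big* if it contains a member of $\mathcal C$. Call a big set $U$ *tight* if every big proper subset $U'$ has $|\delta(U')|>|\delta(U)|$.

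Every big set contains a tight set whose boundary is no larger, and tight sets are connected in $H$. If $U$ is tight and $U'\subsetneq U$ is big, comparing their boundaries gives
$$|E_H(U',U\setminus U')|\ >\ |\{e\in\delta(U): e\text{ has an end in }U\setminus U'\}|.\tag{2}$$

Fix a proper coloring $\chi:V(H)\to\{0,1\}$. The *double cover* of $G$ has vertices $v^0,v^1$ for each vertex $v$, and edges $u^0v^1,u^1v^0$ for each edge $uv$. For $v\in V(H)$, put $v^+=v^{\chi(v)}$ and $v^-=v^{1-\chi(v)}$. Then $H$ lifts to two disjoint copies $H^+$ and $H^-$.

A *routing* for $U$ is a family of paths in the double cover from $U^+$ to $U^-$ such that

- no inner vertex lies in $U^+\cup U^-$;
- each vertex is an inner vertex of at most two paths;
- the first edges are distinct edges of $H^+$, and the last edges are distinct edges of $H^-$.

The first and last edges are necessarily lifts of edges in $\delta(U)$.

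**Step 1: for $0\le i\le16q$, some tight set $U$ with $|\delta(U)|\le6i$ has a routing of $i$ paths.**

For $i=0$, take a tight subset of $V(H)$ with empty boundary. Now suppose that we have $U$ and a routing for some $i<16q$. View the routing as an integral flow from $U^+$ to $U^-$, where all other vertices have capacity $2$ and edges have unbounded capacity.

This flow is not maximum. Otherwise $i/2$ vertices outside $U^+\cup U^-$ would separate $U^+$ from $U^-$. Their projection $X$ to $G$ is disjoint from $U$. An odd closed walk at $u\in U$ lifts to a walk from $u^+$ to $u^-$, so $G-X$ has no such walk. The component of $G-X$ containing $U$ would then be bipartite, contrary to the hypothesis.

Augment by one unit along a residual path that meets $U^+\cup U^-$ only at its ends. Decompose the new flow into $i+1$ paths, discarding cycles. As a multiset, their first edges are the old first edges and one extra edge at some $u^+\in U^+$. Likewise, there is one extra last edge at some $v^-\in U^-$. The extra edges need not come from $H$. We repair this by shrinking $U$.

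By Observation 6, $U\setminus\{u,v\}$ is big. It contains a tight set $U'$ with $|\delta(U')|\le6i+6$.

Consider the starting vertices of the $i+1$ paths, projected to $U$ and counted with multiplicity. Let $Y\subseteq U\setminus U'$ be nonempty. The number of starting vertices in $Y$ is at most one more than the number of edges of $\delta(U)$ incident to $Y$. By (2), applied to $U\setminus Y$, it is at most $|E_H(Y,U\setminus Y)|$.

Menger's theorem therefore gives edge-disjoint paths in $H[U]$ from the starting vertices to $U'$. Each stops on first reaching $U'$, and some may be trivial. Use their lifts in $H^+$ to extend the $i+1$ paths backwards. Extend the other ends in $H^-$ in the same way.

Since $u,v\notin U'$, the first and last edges now satisfy the third condition. At a vertex of $(U\setminus U')^+$, the paths use at most three edges of $H^+$ and one extra edge, each at most once. So at most two paths pass through it. The same holds in $H^-$. We have obtained a routing of $i+1$ paths for $U'$.

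**Step 2: passing to odd walks.**

Take $U$ and its routing for $i=16q$, so that $|\delta(U)|\le96q$. Form $G^*$ from $G-U$ as follows. For each $e=uv\in\delta(U)$ with $u\in U$, add a *terminal* $t_e$, joined to $v$ by a new path of length $1+\chi(u)$.

A path from $u^+$ to $v^-$ has length congruent to $\chi(u)+\chi(v)+1$ modulo $2$. So the routing projects to $16q$ odd walks between terminals of $G^*$. Each vertex lies on at most four of them. Apply Proposition 16 to the terminals. Its two outcomes are treated in Steps 3 and 4.

**Step 3: $q$ disjoint odd paths give outcome 1.**

In $G$, these paths correspond to $q$ *ears*. The ears begin and end with distinct edges of $\delta(U)$, and their inner vertices are distinct and lie outside $U$. Each ear forms an odd cycle with any path in $H[U]$ between its ends. That path is trivial if the ends coincide.

Let $J$ be the union of $H[U]$ and the ears. It is connected. Its vertices outside $U$ have degree $2$, and its edges incident to $U$ belong to $H$. Hence $J$ is spread.

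Let $F\subseteq E(J)$ with $|F|<q$. By Observation 6, some component $U'$ of $H[U]-F$ is big. By (2), at most $|F\cap E(H[U])|$ ears have an end outside $U'$. At most $|F\setminus E(H[U])|$ ears contain an edge of $F$. So some ear avoids $F$ and has both ends in $U'$, and $J-F$ has an odd cycle. Thus $\mathrm{uc}(J)\ge q$.

**Step 4: a small hitting set gives outcome 2.**

Suppose that $|X|\le2q-2$ and that $G^*-X$ has no odd path between terminals. At least $8q$ of our walks avoid $X$. Each of them contains an odd cycle. Otherwise its edges would form a bipartite graph, and its ends would be distinct and joined by an odd path.

Let $Q$ be the set of vertices on odd cycles of $G^*-X$. A set separating the terminals from $Q$ in $G^*-X$ meets all these walks, so it has at least $2q$ vertices. By Menger's theorem, $G^*-X$ has disjoint paths $P_1,\dots,P_{2q}$ from terminals to $Q$, where $P_i$ meets $Q$ only in its last vertex $z_i$. Choose an odd cycle $O_i$ of $G^*-X$ through $z_i$.

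These cycles are pairwise disjoint. To see this, suppose that $O_i$ meets $O_j$. If $z_i\in O_j$, then $P_i$ and $P_j$ both end on $O_j$. Otherwise, extend $P_j$ along $O_j$ until it first meets $O_i$. In either case, two disjoint paths join distinct terminals to one odd cycle and meet it only at their ends. One of the two arcs of that cycle completes an odd path between terminals, a contradiction.

Take a spanning tree of $H[U]$ and add the $2q$ edges of $\delta(U)$ that correspond to the terminals of the $P_i$. Their outer ends are distinct, so they are leaves of a subcubic tree. Pair these leaves by tree paths of minimum total length.

These paths are edge-disjoint, since two paths sharing an edge could be re-paired to shorten them. As the tree is subcubic, they are also vertex-disjoint. Together with the parts of the $P_i$ in $G-U$ and the cycles $O_i$, they form $q$ disjoint connected subgraphs of $G$. Each contains two disjoint odd cycles. ∎

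### 5.4 Halving the deficiency

**Lemma 18.** *There is a constant $c_0$ with the following property. If $b=\mathrm{def}_{\mathcal V}(G)\ge1$, then deleting at most $c_0b\log^{c_0}(b+1)$ suitable vertices leaves only components of deficiency at most $b/2$.*

*Proof.* Let $\mathcal B$ consist of the connected vertex sets $Y$ with $\mathrm{def}_{\mathcal V}(G[Y])>b/2$. By Lemma 7(1), any two of them intersect, so $\mathcal B$ is a bramble. Its members induce non-bipartite graphs by Observation 8. We must bound its order $K$, which we may assume to be at least $6$.

Take $G'$ from Lemma 15. By Lemma 14, it has a connected spread subgraph $H_0$ of treewidth $\Omega(K/\mathrm{polylog}\,K)$. Lemmas 12 and 7(1) give $\mathrm{uc}(H_0)\le22b$. So deleting at most $22b$ vertices from $H_0$ leaves a bipartite spread graph $H$.

Put $q=22b+1$, and suppose that $H$ has treewidth at least $100q$. Then $H$ has a bramble $\mathcal C$ of order greater than $100q$, which is also a bramble of $G'$. By Lemma 15, whenever $|X|\le8q$, the component of $G-X$ containing a member of $\mathcal C$ contains a member of $\mathcal B$. It is therefore non-bipartite, and Lemma 17 applies.

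The first outcome of Lemma 17 gives $b\ge q/22$ by Lemma 12. The second gives $b\ge q$ by Theorem 1 and Lemma 7(1). Both are impossible.

Hence $H_0$ has treewidth less than $100q+22b\le2322b$. It follows that $K=O(b\,\mathrm{polylog}(b+1))$. ∎

The final recursion is of a kind used for Erdős–Pósa bounds, for example in [9].

*Proof of Theorem 2.* The first inequality follows from Lemma 7(2). If $b=0$, the distance is $0$. For $b\ge1$, put $\varphi(b)=c_0\log^{c_0}(b+1)$. We show by induction that
$$\mathrm{dist}_{\mathcal V}(G)\le b\,\varphi(b)(1+\log b).$$
Delete the at most $b\,\varphi(b)$ vertices given by Lemma 18. The remaining components have deficiencies $b_i\le b/2$, and $\sum_i b_i\le b$ by Lemma 7(1). Components with $b_i=0$ need no further deletion. By induction, each other component needs at most $b_i\,\varphi(b)\log b$ deletions. Summing proves the claim. ∎

*Proof of Corollary 3.* The upper bound follows from Observation 8.

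For the lower bound, let $Z$ attain $\mathrm{dist}_{\mathsf{bin}}(G)$. By Theorem 1, $Z$ is nonempty and every component of $G-Z$ has min-uncut number at most $1$. Since $G$ is connected, there are at most $\Delta|Z|$ components. Deleting the edges incident to $Z$ and at most one edge per component makes $G$ bipartite, so $k\le2\Delta|Z|$.

Since $\mathrm{def}_{\mathsf{bin}}(G)\le k$, Theorem 2 gives $\mathrm{def}_{\mathsf{bin}}(G)=\Omega(k/(\Delta\log^c k))$. Lemma 7(3) completes the proof. ∎

## 6 Algorithm and Tightness

### 6.1 Finding the exceptional agents

We use the vertex-weighted form of region growing. The weight $x(J)$ of a subgraph $J$ is the total weight of its vertices.

**Proposition 19 (region growing [10, 11]).** *Given an $n$-vertex graph $G$ with $n\ge2$, vertex weights $x\ge0$ and $\varepsilon>0$, one can find in polynomial time a set $Y$ of $O(x(G)\log n/\varepsilon)$ vertices such that any two vertices in one component of $G-Y$ are joined by a path of $G$ of weight at most $\varepsilon$.*

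**Proposition 20 (Zeng [20]).** *A connected graph $G$ is $\mathsf{mon}$-orientable if and only if it is bipartite, or it has exactly one non-bipartite block and some vertex $v$ of degree $2$ in that block has $G-v$ bipartite.*

*Proof of Theorem 4.* First let $\mathcal V=\mathsf{bin}$ and $d=\mathrm{dist}_{\mathsf{bin}}(G)$, and assume $n\ge2$. Let $P_k$ be the polytope of all $x\in[0,1]^{V(G)}$ satisfying
$$x(G)\le k,\qquad x(J)\ge1\ \text{ for every connected subgraph }J\text{ with }\mathrm{uc}(J)\ge2.$$
By Theorem 1, $P_d$ is nonempty.

We give a polynomial-time procedure that takes $x\in[0,1]^{V(G)}$ with $x(G)\le k$. It returns either a violated constraint or a valid set $Z$ of size $O((k+d)\log^2n)$. Use it as the separation routine of the ellipsoid method [13] for $k=0,1,2,\dots$, and stop when it returns a set. This happens for some $k\le d$.

Put $\ell=\lceil\log n\rceil$ and $\varepsilon=1/(2\ell)$, and compute $Y$ by Proposition 19. At most $d$ components $D$ of $G-Y$ have $\mathrm{uc}(D)\ge2$. For each of them, start with $I=V(D)$ and repeat the following while $I\ne\emptyset$.

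Give $D$ the weights $x'=x/\varepsilon+(2/|I|)\mathbf 1_I$, and find an odd cycle $O$ of $D$ of minimum weight.

- If $x'(O)<1$, record $O$ and replace $I$ by $I\cap V(O)$. In this case $x(O)<\varepsilon$, and $|I|$ falls below half its previous value.
- If $x'(O)\ge1$, apply Proposition 19 to $D$ with weights $x'$ and parameter $1/3$. Call the resulting set $Y_D$, and stop processing $D$.

In the second case $D-Y_D$ is bipartite. Indeed, fix a root in one of its components. Join the root to each vertex $v$ of that component by a path $R_v$ in $D$ of $x'$-weight at most $1/3$. For an edge $uv$ of the component, the graph $R_u\cup R_v+uv$ has weight less than $1$, so it has no odd cycle. Thus the parities of the paths $R_v$ give a proper coloring.

Suppose that $I$ becomes empty for some $D$. Then at most $\ell$ odd cycles were recorded, and no vertex lies on all of them. Connect them by at most $\ell-1$ paths of $G$, each of $x$-weight at most $\varepsilon$. The resulting connected subgraph $J$ has $\mathrm{uc}(J)\ge2$ and $x(J)<2\ell\varepsilon=1$. Return this violated constraint.

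Otherwise return $Z=Y\cup\bigcup_D Y_D$. This set is valid by Theorem 1, and
$$|Z|=O(k\log^2n)+\sum_D O\big((x(D)/\varepsilon+2)\log n\big)=O((k+d)\log^2n).$$

For $\mathcal V=\mathsf{mon}$, start from the same set, noting that $d\le\mathrm{dist}_{\mathsf{mon}}(G)$. At most $\mathrm{dist}_{\mathsf{mon}}(G)$ remaining components fail the test of Proposition 20. Each has min-uncut number $1$, so one more vertex deletion makes it bipartite.

By Lemma 7(2), it remains to orient each component $D$ of $G-Z$. For $\mathsf{bin}$, and for bipartite components, the picking rule does this as in the proof of Theorem 1.

Otherwise take $v$ from Proposition 20. Let $vu_1,vu_2$ be its edges in the non-bipartite block, named so that $v$ weakly prefers $vu_1$. Every odd cycle uses both edges, so deleting either makes $D$ bipartite.

- If $vu_1$ is a favorite of $u_1$, pick with $A$ equal to the side of $D-vu_1$ that contains $v$ and $u_1$.
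- Otherwise, pick with $B$ equal to the side of $D-vu_2$ that contains $v$ and $u_2$, and give $vu_2$ to $u_2$. Then $v$ receives $vu_1$ and does not envy $u_2$.

In both cases the orientation is EFX by Observation 8. ∎

### 6.2 A logarithmic loss is necessary

*Proof of Theorem 5.* Let $d\ge2$ and $n=2^d$. The vertices of $G$ are the subsets of $[d]=\{1,\dots,d\}$. Two sets are adjacent if they are disjoint and their union misses at most one element of $[d]$.

For $j\in[d]$, let $A_j$ consist of the sets containing $j$, and let $B_j$ consist of the others. Then $A_j$ is independent, and the edges inside $B_j$ form a matching $M_j$. The matchings $M_1,\dots,M_d$ are pairwise disjoint. It suffices to bound $\mathrm{def}_{\mathsf{mon}}$ from above and $\mathrm{dist}_{\mathsf{bin}}$ from below.

**Deficiency.** Given monotone valuations, let each agent rank its edges by value, breaking ties arbitrarily. Let $f(u)$ be the first edge of $u$. Let $g(u)$ be its first edge $uv$ with $uv\ne f(v)$, if there is one. Mark all edges $f(u)$ and $g(u)$. Some $M_j$ contains at most $2n/d$ marked edges.

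Apply picking to $(A_j,B_j)$, with each $u\in A_j$ taking $f(u)$. Let $uv\in M_j$ be unmarked. Then $g(u)$ exists and ranks above $uv$. Its other endpoint lies in $A_j$ and did not take it, so $u$ holds $g(u)$ and does not envy $v$. By Observation 8, all strong envy occurs along marked edges of $M_j$. Hence at most $2n/d$ agents are strongly envied.

**Distance.** Let $G-Z$ be $\mathsf{bin}$-orientable. Every odd cycle meets every $M_j$, so it has length at least $d$. Hence $G-Z$ has at most $n/d$ non-bipartite components. By Theorem 1, we can add one vertex from each to $Z$ so that the remaining graph is bipartite. Close the enlarged set under complementation in $[d]$, obtaining $Z^*$ with $|Z^*|\le2(|Z|+n/d)$.

Properly $2$-color $G-Z^*$. Each set is adjacent to its complement, so the color classes have equal size. If $x$ and $x\cup\{i\}$ both survive, where $i\notin x$, then both are adjacent to the complement of $x\cup\{i\}$. So they have the same color.

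Thus $Z^*$ separates the two classes in the $d$-dimensional hypercube. Either $|Z^*|>n/2$, or both classes have size between $n/4$ and $n/2$. By Harper's vertex-isoperimetric theorem [14], a set of such a size has $\Omega(n/\sqrt d)$ outside neighbors in the hypercube. In either case $|Z^*|=\Omega(n/\sqrt d)$, so $|Z|=\Omega(n/\sqrt d)$ for large $d$. ∎

## 7 Concluding Remarks

For symmetric binary valuations on connected graphs, the threshold between min-uncut numbers $1$ and $2$ in [1] is also the exact threshold for guaranteed existence. It can be tested in linear time [16]. Beyond it, the distance to orientability measures the worst-case failure of EFX up to a polylogarithmic factor.

Our exponent $c$ is inherited from repeated use of Proposition 13, while Theorem 5 shows only that it must be at least $1/2$. The correct exponent remains open. It is also open whether the loss is constant on graphs of bounded degree. Lemma 12 shows that it is constant on spread graphs.
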